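\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}

\title[Functions computed on trees: a short proof]{A short proof of the characterization of functions computed on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Farhoodi, Filom, Jones and Kording showed that, under a non-vanishing condition, an analytic function is locally a superposition of bivariate functions along a given binary tree exactly when it solves an explicit system of second order partial differential equations. We give a proof of about a page. Two sibling leaves are merged by the identity $F(x,y,\bz)=F(f(x,y),0,\bz)$, whose outer function is a restriction of $F$ and therefore inherits the hypotheses. The only existence theorem needed is the inversion of a function of one variable. The proof gives every function in the superposition by a closed formula, and the same induction handles smooth and bit-valued functions.
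\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A formula such as $g(f(x,y),h(z,w))$, in which each variable occurs once, has the shape of a rooted tree. The variables sit at the leaves, and each node combines the two numbers it receives into one. Such superpositions model circuits without fan-out and, in an idealized way, the dendrites of a neuron. Since a whole branch reports to the rest of the tree through a single number, the functions that a given tree can compute are very special.

The main theorem of Farhoodi, Filom, Jones and Kording \cite[Theorem 2.2]{FFJK} describes these functions by partial differential equations (PDEs). The purpose of this note is to give a simpler proof of that theorem, with the same hypotheses and the same conclusion.

\textbf{Related mathematical background.} The principle behind the PDEs is that two variables $x,y$ enter $F$ through one intermediate quantity when the ratio $F_y/F_x$ does not depend on the other variables. It goes back to Leontief \cite{Leontief} and Sono \cite{Sono} in mathematical economics; see \cite{GU,Gorman} for the resulting theory of separability. Buck \cite{Buck} characterized the superpositions $g(f(x,y),z)$ in the same way. The simplest earlier proof of the tree theorem that we know is due to Filom, Kording and Farhoodi \cite[Example 1 and Theorem 3]{FKF}, who also extended it to smooth functions and non-binary trees. They write $\nabla F$ as a combination of the gradients of suitable inner functions, and then obtain an outer function from the implicit function theorem. Our proof differs from those of \cite{FFJK,FKF} in three respects.
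\begin{itemize}
\item The induction starts at two sibling leaves instead of at the root. There is one kind of step, and it removes one variable.
\item No outer function has to be constructed: it is $F$ itself, with one variable frozen.
\item There is no change of coordinates and no inverse, implicit function or rank theorem in several variables. We write down an identity and check it by looking at the lowest order term of the difference of its two sides.
\end{itemize}

The ingredients are classical, and our contribution is their arrangement. Restrictions of $F$ already serve as \emph{inner} functions in \cite{FFJK}. Replacing a pair $(x,y)$ by an equivalent pair $(x',0)$ is known in decision analysis as pricing out \cite[chap.~3]{KR}. The argument with the lowest order term is the usual proof of uniqueness in the Cauchy--Kovalevskaya theorem, and removing two sibling leaves is a standard induction on binary trees.

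We state the theorem in \S\ref{outline}, compare the proofs in \S\ref{discussion} and fix terminology in \S\ref{trees}. The complete proof occupies \S\ref{siblings} and \S\ref{mainproof}. The remaining parts, \S\ref{smooth}, \S\ref{formula} and \S\ref{bits}, are further uses of the method and are not needed for the proof.

\section{Outline and overview of main results}\label{outline}
Let $T$ be a rooted tree whose leaves are the variables $x_1,\dots,x_n$. Writing subscripts for partial derivatives, we define the \textit{constraints of $T$} to be the equations
\begin{equation}\label{constraint}
F_{x_ix_l}F_{x_j}=F_{x_jx_l}F_{x_i},
\end{equation}
one for each triple of leaves such that some sub-tree contains $x_i$ and $x_j$ but not $x_l$.

\begin{theorem}[{\cite[Theorem 2.2]{FFJK}}]\label{main}
Let $T$ be a binary tree with leaves $x_1,\dots,x_n$.
\begin{enumerate}
\item[(a)] A function computed on $T$ by analytic (or just $C^2$) functions satisfies the constraints of $T$.
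\item[(b)] Let $F$ be analytic near $\bp\in\mathbb{R}^n$ and satisfy the constraints of $T$. Suppose that every pair of sibling leaves contains a variable $x_i$ with $F_{x_i}(\bp)\neq0$. Then, near $\bp$, $F$ is computed on $T$ by analytic functions.
\end{enumerate}
\end{theorem}

To see the idea, take $\bp=\bo$. Let $x,y$ be sibling leaves with $F_x(\bo)\neq0$, and let $\bz$ list the other variables. The constraints say that the level curves of $F(\cdot,\cdot,\bz)$ in the $xy$-plane are the same for all $\bz$. Slide the point $(x,y)$ along its level curve until it meets the $x$-axis, say at $(f(x,y),0)$. Then
\begin{equation}\label{merge}
F(x,y,\bz)=F\big(f(x,y),0,\bz\big).
\end{equation}
So we may put $f$ at the parent of $x$ and $y$, and continue with $F|_{y=0}$ on a smaller tree.

Iterating \eqref{merge} expresses $F$ explicitly through its restrictions to $n-1$ coordinate planes, and uses only $\binom{n-1}{2}$ of the $\binom n3$ constraints (Corollary \ref{explicit}). Versions of the same identity give the smooth theorem of \cite{FKF} (Proposition \ref{Ck}) and the bit-valued theorem of \cite{FFJK} (Theorem \ref{binary}).

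\section{Discussion}\label{discussion}
The saving comes from the direction of the induction. A proof that starts at the root must first show that a whole block of variables enters $F$ through one function, and must produce the outer function. In \cite[\S5.1--5.2]{FFJK} this takes a family of higher order consequences of \eqref{constraint}, a change of coordinates, and a term by term study of a Taylor expansion. Two cases are distinguished, according to whether a leaf is adjacent to the root, and in the second the constraints have to be verified for the new outer function. In \cite{FKF} the Taylor expansion is avoided, and the outer function comes from a functional dependence argument in several variables.

At the bottom of the tree the block has just two variables, and both functions in the decomposition can be named in advance. The normalization $f(x,0)=x$ forces the outer function to be $F|_{y=0}$, so the constraints pass to it with no computation. The non-vanishing condition passes to it as well, because the sibling that we keep is one with a non-zero derivative.

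The non-vanishing condition is part of Theorem \ref{main}, and we retain it. For three variables, \cite[Proposition 2.1]{FFJK} is a separate statement without this condition; we neither use nor reprove it.

\section{Tree functions}\label{trees}
Trees are finite and rooted, and their leaves are labeled by distinct variables. A \textit{node} is a vertex that is not a leaf. Every node has at least two children, and the tree is \textit{binary} if every node has exactly two. A \textit{sub-tree} consists of a vertex and all its descendants. Two leaves are \textit{siblings} if they have the same parent.

\begin{definition}
Assign to each leaf of $T$ a function of its variable, and to each node a function with one argument for each child. The output of a leaf is the value of its function. The output of a node is its function applied to the outputs of its children. The output of the root, as a function of $x_1,\dots,x_n$, is said to be \textit{computed on $T$} by the assigned functions.
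\end{definition}

If $T$ has more than one leaf, it has a node whose children are all leaves, for instance a node farthest from the root. Let $x$ be one of these children. To \textit{prune} $T$ at this node \textit{keeping $x$} is to delete its children and to give it the label $x$. Call the resulting tree $T'$. The labels in a sub-tree of $T'$ are the surviving labels of the sub-tree of $T$ with the same root. Hence every constraint of $T'$ is a constraint of $T$.

\section{Analytic function setting}\label{analytic}
Quotients with non-zero denominator and compositions of analytic functions are analytic. The one further fact we use is that an analytic function $a(t)$ of one variable with $a'(0)\neq0$ has an analytic local inverse $a^{-1}$ near $a(0)$ \cite[chap.~1]{KP}.

\subsection{The case of two sibling leaves}\label{siblings}

\begin{lemma}\label{key}
Let $F(x,y,\bz)$, where $\bz=(z_1,\dots,z_m)$ and $m\geq0$, be analytic near the origin. Suppose that $F_x(\bo)\neq0$ and that $F_{xz_l}F_y=F_{yz_l}F_x$ for all $l$. Put
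\[
a(t):=F(t,0,\bo),\qquad f(x,y):=a^{-1}\big(F(x,y,\bo)\big).
\]
Then $F(x,y,\bz)=F\big(f(x,y),0,\bz\big)$ near the origin.
\end{lemma}

\begin{proof}
Since $a'(0)\neq0$, the function $f$ is analytic near the origin, and $f(x,0)=x$. By the quotient rule, the hypothesis says that $r:=F_y/F_x$ does not depend on $\bz$. Setting $\bz=\bo$ in $F_y=rF_x$ and using the chain rule, we get $f_y=rf_x$. By the chain rule again, the difference $D:=F(x,y,\bz)-F(f(x,y),0,\bz)$ satisfies
\[
D_y=rD_x,\qquad D|_{y=0}=0.
\]
Suppose that the Taylor series of $D$ at the origin is not zero, and let $y^k$ be the lowest power of $y$ in it. Then $k\geq1$, and $D_y$ has a non-zero term of degree $k-1$ in $y$, whereas $rD_x$ is divisible by $y^k$. This is a contradiction, so $D=0$ near the origin.
\end{proof}

\subsection{Proof of the main theorem}\label{mainproof}
\mbox{}

\medskip
\noindent\textbf{\underline{Necessity.}}
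Let $u$ be the output of a sub-tree that contains $x_i,x_j$ but not $x_l$, and let $\bz$ list the variables outside this sub-tree. Then $F=g(u,\bz)$, where $g$ is the composition of the functions on the rest of the tree. By the chain rule, both sides of \eqref{constraint} equal $g_u\,g_{ux_l}\,u_{x_i}u_{x_j}$. \qed

\medskip
\noindent\textbf{\underline{Sufficiency.}}
Translate the variables so that $\bp=\bo$, and induct on $n$. For $n=1$ there is nothing to prove. For $n\geq2$, pick two sibling leaves and name them $x,y$ so that $F_x(\bo)\neq0$. Let $\bz$ list the other variables. The sub-tree with leaves $x,y$ contains none of them, so Lemma \ref{key} applies and gives
\[
F(x,y,\bz)=G\big(f(x,y),\bz\big),\qquad\text{where } G(x,\bz):=F(x,0,\bz).
\]
Prune $T$ at the parent of $x$ and $y$, keeping $x$, to get $T'$. Each constraint of $T'$ is a constraint of $T$ with no derivative in $y$, so it holds for $G$. Each pair of sibling leaves of $T'$ either contains $x$ or is a pair of sibling leaves of $T$, so $G$ also satisfies the non-vanishing condition. By induction, $G$ is computed on $T'$ near the origin by analytic functions. Since $f(0,0)=0$, we may substitute $f(x,y)$ for $x$ in this computation, and the result computes $F$ on $T$ near the origin. \qed

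\medskip
This completes the proof of Theorem \ref{main}.

\subsection{Smooth function setting}\label{smooth}
The last step in the proof of Lemma \ref{key} relies on power series. Following the level curves instead, that is, using the method of characteristics, recovers the existence part of \cite[Theorem 3]{FKF}.

\begin{proposition}\label{Ck}
Let $T$ be a tree, not necessarily binary, and let $2\leq k\leq\infty$. Let $F$ be of class $C^k$ near $\bp$ and satisfy the constraints of $T$. Suppose that every node whose children are all leaves has a child $x_i$ with $F_{x_i}(\bp)\neq0$. Then, near $\bp$, $F$ is computed on $T$ by $C^k$ functions.
\end{proposition}

\begin{proof}
Take $\bp=\bo$. Let $x$ and $\by=(y_1,\dots,y_q)$ be the children of such a node, with $F_x(\bo)\neq0$, and let $\bz$ list the other variables. On a small box around the origin, the ratios $r_j:=F_{y_j}/F_x$ are bounded, $C^1$ and independent of $\bz$. For small $(x,\by)$, solve
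\[
\xi'(t)=-\sum_{j=1}^q y_j\,r_j\big(\xi(t),t\by\big),\qquad \xi(1)=x.
\]
The right hand side is $O(|\by|)$, so the solution exists and stays small for $0\leq t\leq1$. For every small $\bz$, the function $t\mapsto F(\xi(t),t\by,\bz)$ has derivative zero. Hence $F(x,\by,\bz)=F(\xi(0),\bo,\bz)$. Setting $\bz=\bo$ shows that $\xi(0)=a^{-1}(F(x,\by,\bo))$, where $a(t):=F(t,\bo,\bo)$. Thus $\xi(0)$ is a $C^k$ function of $(x,\by)$ that vanishes at the origin.

Prune $T$ at this node, keeping $x$, to get $T'$. A node of $T'$ whose children are all leaves either has $x$ as a child or is such a node of $T$. So $F|_{\by=\bo}$ satisfies the hypotheses for $T'$, and we conclude by induction as in \S\ref{mainproof}.
\end{proof}

The smooth counterexample in \cite[\S5.3]{FFJK} is consistent with this, since it violates the non-vanishing condition.

\subsection{A closed formula, with fewer constraints}\label{formula}
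Let $T$ be binary with $n\geq2$ leaves. Let $F$ be analytic near $\bo$ and satisfy the non-vanishing condition of Theorem \ref{main} there. As in \S\ref{mainproof}, we can prune $T$ at its $n-1$ nodes in succession, always keeping a variable in which $F$ has non-zero derivative at $\bo$. The possible choices depend only on $T$ and $\nabla F(\bo)$. Say that step $s$ takes place at the node $v_s$, keeps $x_{i_s}$ and discards $x_{j_s}$; thus $v_{n-1}$ is the root. Let $\be_1,\dots,\be_n$ be the standard basis of $\mathbb{R}^n$, and put $a_i(t):=F(t\be_i)$.

\begin{corollary}\label{explicit}
Suppose that, for each $s$, equation \eqref{constraint} holds for the triples $(x_{i_s},x_{j_s},x_l)$ in which $x_l$ is one of the $n-s-1$ other leaves present at step $s$. These are $\binom{n-1}{2}$ equations in total. Then $F$ is computed on $T$ near the origin by the identity at each leaf and the following function at $v_s$:
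\[
f_s(x_{i_s},x_{j_s})=
\begin{cases}
a_{i_s}^{-1}\big(F(x_{i_s}\be_{i_s}+x_{j_s}\be_{j_s})\big) & \text{if } s<n-1,\\[2pt]
F(x_{i_s}\be_{i_s}+x_{j_s}\be_{j_s}) & \text{if } s=n-1.
\end{cases}
\]
Each argument of $f_s$ is supplied by the child of $v_s$ that carries its label at step $s$.
\end{corollary}

\begin{proof}
For $s=1,\dots,n-2$, apply Lemma \ref{key} with $(x,y)=(x_{i_s},x_{j_s})$ to the restriction of $F$ to $x_{j_1}=\dots=x_{j_{s-1}}=0$. This needs only the listed equations, and the inner function it produces is $f_s$. The restriction of $F$ left after these steps is $f_{n-1}$.
\end{proof}

The same count $\binom{n-1}{2}$ is obtained by a separate argument in \cite[\S5.4]{FFJK}, for functions that depend on all of their variables.

\begin{example}
Let $T$ have four leaves, forming the sibling pairs $x,y$ and $z,w$. Suppose that $F_x(\bo)$ and $F_z(\bo)$ are non-zero, and put $a(t):=F(t,0,0,0)$ and $b(t):=F(0,0,t,0)$. The constraints for $(x,y,z)$, $(x,y,w)$ and $(z,w,x)$ imply that, near the origin,
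\[
F(x,y,z,w)=F\Big(a^{-1}\big(F(x,y,0,0)\big),\,0,\,b^{-1}\big(F(0,0,z,w)\big),\,0\Big).
\]
\end{example}

\section{Bit-valued function setting}\label{bits}
Every function $\{0,1\}^n\to\{0,1\}$ is given by a unique polynomial over $\mathbb{Z}_2$ that is \textit{multilinear}, meaning of degree at most one in each variable. We read \eqref{constraint} as an identity in $\mathbb{Z}_2[x_1,\dots,x_n]$, with formal derivatives. Tree functions are then read-once polynomials; see \cite{Volkovich} for a different characterization of these, and for a similar use of ratios that are forced to be constant.

\begin{theorem}[{\cite[Theorem 6.6]{FFJK}}]\label{binary}
A multilinear polynomial $P\in\mathbb{Z}_2[x_1,\dots,x_n]$ is computed on a binary tree $T$ by bit-valued functions if and only if it satisfies the constraints of $T$.
\end{theorem}

\begin{proof}
A superposition of multilinear polynomials along $T$ is multilinear. A computation of $P$ on $T$ is therefore an identity of polynomials, and the proof of necessity in \S\ref{mainproof} applies formally.

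For sufficiency we induct on $n$, the case $n=1$ being trivial. Pick sibling leaves $x,y$ and write $P=A+Bx+Cy+Exy$ with $A,B,C,E\in\mathbb{Z}_2[\bz]$. With a prime denoting $\partial/\partial z_l$, the constraint for $(x,y,z_l)$ reads
\[
(B'+E'y)(C+Ex)=(C'+E'x)(B+Ey).
\]
Comparing coefficients gives $U'V=V'U$ for all $U,V\in\{B,C,E\}$. If $U$ and $V$ are non-zero, then either $V'\neq0$ and $U/V=U'/V'$, or $U'=V'=0$. In both cases, by multilinearity, $U/V$ in lowest terms does not involve $z_l$. This holds for every $l$, so $U/V$ is a non-zero element of $\mathbb{Z}_2$, that is, $U=V$.

Hence $P=A(\bz)+Q(\bz)h(x,y)$ with $h$ multilinear and non-constant; if $B=C=E=0$, take $Q=0$ and $h=x$. After exchanging the names of $x$ and $y$ if necessary, there is a bit $c$ with $h(x,c)=x+h(0,c)$. The function $f:=h+h(0,c)$ then satisfies $h(f,c)=h$, so
\[
P(x,y,\bz)=P\big(f(x,y),c,\bz\big).
\]
Prune $T$ at the parent of $x$ and $y$, keeping $x$. The restriction $P|_{y=c}$ satisfies the constraints of the pruned tree, and so is computed on it by induction. Substituting $f(x,y)$ for $x$ computes $P$ on $T$.
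\end{proof}

\end{document}
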